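# Inference in dynamic models for panel data with time effects and unknown neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time effects bias the two-way fixed-effect estimator when the regressors of one unit are correlated with the errors of other units. With $n$ units and $m$ periods this bias matters unless $m/n\to0$, and the moving block bootstrap does not reproduce it. We show that it can be removed, at no cost in asymptotic variance, without knowing which units are related. Unknown clusters of any size $o(n)$ are allowed. If the correlation decays polynomially in the distance between unobserved locations, we attain the same minimax rate, and the same range of panel dimensions, as if the locations were observed. For an arbitrary unknown network, the bias can be removed if and only if the number of links per unit is $o(\sqrt{n\log n})$. In each case the bootstrap quantiles of the uncorrected estimator then give valid inference, with feedback over time left unspecified.

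## 1 Introduction

Panel regressions routinely include both unit effects and time effects. Removing the unit effects mixes observations from different periods. If the regressors are correlated with past or future errors, this produces the bias of Nickell (1981), which is of order $1/m$ in a panel of $n$ units and $m$ periods. Higgins and Jochmans (2025) showed that the form of this feedback need not be known. Resampling blocks of cross-sections, as in Künsch (1989) and Gonçalves (2011), reproduces the bias.

Removing the time effects mixes observations from different units. This matters when the regressors of one unit are correlated with the current errors of another, as when a state's policy reacts to shocks in other states or a treatment spills over to other firms. Higgins and Jochmans (2025) note that their bootstrap may fail in this case and leave it open. We will see that there is a second bias, of order $1/n$, which the bootstrap misses entirely. It is comparable to the standard error when $n$ and $m$ are of similar size, and it dominates in long panels.

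If the researcher knows which pairs of units are related, the bias can be avoided. Mikusheva, Sølvsten and Jing (2026) construct correctly centered estimators for any given pattern of exclusion restrictions, and advise against choosing that pattern by specification tests. When the pattern is unknown, standard errors can still be computed from cross-sectional averages of the scores (Driscoll and Kraay 1998). No such device is available for the bias. It is the covariance between the cross-sectional averages of regressors and errors, and these averages are what the time effects absorb. Other methods for unknown dependence threshold pairwise covariances (Gonçalves and Perron 2020; Cai 2021; Bai, Choi and Liao 2024). They cannot account for many correlations that are each too small to detect.

Our main result is that, under cluster or spatial dependence, not knowing the pattern costs nothing. We construct an estimator that is asymptotically equivalent to subtracting the true bias. It permits multiway clusters of unknown membership and of any size $o(n)$. For units at unknown locations it works whenever any estimator that used the locations would, and it attains their minimax rate. No lower bound on the correlations is imposed, and the clusters or locations need not be recoverable. The estimator involves a combinatorial search, so we also give a polynomial-time estimator with the same rate.

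Arbitrary networks are harder. If each unit has $s$ unknown links, an explicit estimator removes the bias when $s=o(\sqrt{n\log n})$, and no estimator does otherwise.

We borrow several ideas. The estimator for a given pattern is a symmetric version of that of Mikusheva, Sølvsten and Jing (2026). The rule that selects a pattern follows Goldenshluger and Lepski (2011). Our preliminary estimator is in the spirit of Han (2008). The network problem is related to estimating a null distribution from contaminated Gaussian data, for which Cai and Jin (2010) and Kotekal and Gao (2024) obtain upper and lower bounds by Fourier methods. Our data are dependent and their law is unknown, so we replace the characteristic function by a product of the kind used by McLeish (1974).

Section 2 gives the model and the two biases, and Section 3 shows what the bootstrap reproduces. Section 4 treats unknown clusters and locations, and Section 5 unknown networks. Section 6 gives lower bounds, and Section 7 concludes. The proofs are collected in the Appendix.

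## 2 Linear regression with unit and time effects

Consider the model
$$
y_{it}=\alpha_i+\gamma_t+x_{it}'\beta+\varepsilon_{it},\qquad x_{it}=\alpha^x_i+\gamma^x_t+z_{it},\qquad \mathbb E(z_{it}\varepsilon_{it})=0,
$$
where $z_{it}\in\mathbb R^k$ and $\varepsilon_{it}$ have mean zero and $k$ is fixed. The four sets of effects are unrestricted. The error $\varepsilon_{it}$ may be correlated with regressors in all other periods and of all other units.

Stack the units into $n$-vectors $y_t,\varepsilon_t$ and $n\times k$ matrices $x_t,z_t$. Let $\xi_t:=\mathrm{vec}(z_t,\varepsilon_t)$, let $\xi$ stack $\xi_1,\dots,\xi_m$, and put $w_t:=z_t'\varepsilon_t/\sqrt n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Also, $\iota$ is a vector of ones, $J:=\iota\iota'/n$, $M:=I-J$, $\mathrm{sym}(A):=(A+A')/2$, $\langle A,B\rangle:=\sum_{ij}A_{ij}B_{ij}$, and
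$$\nu:=1/\sqrt{nm}.$$

We use three assumptions, in which $K$ is a fixed constant. The first limits dependence.

**Assumption 1.** *The process $\{\xi_t\}$ is strictly stationary, and the following hold.*

*(i) $\|\mathrm{cov}(\xi_t,\xi_{t+h})\|+\|\mathrm{cov}(w_t,w_{t+h})\|\le K(1+h)^{-3}$ for all $h\ge0$.*

*(ii) For every non-random matrix $A$ and every $u>0$,*
$$\mathbb P\big(|\xi'A\xi-\mathbb E(\xi'A\xi)|>K(\|A\|_F\sqrt u+\|A\|u)\big)\le2e^{-u}.$$

*(iii) For $h\ge1$, the joint law of $\{\xi_t\}_{t\le0}$ and $\{\xi_t\}_{t\ge h}$ is within $Knh^{-3}$ of the product of its marginals in total variation.*

None of these conditions refers to an ordering of the units. Condition (iii) is absolute regularity, with a factor $n$ because it concerns the whole cross-section. Condition (ii) is the Hanson–Wright inequality. It holds if $\xi$ is a linear transformation, with bounded spectral norm, of independent sub-Gaussian variables (Rudelson and Vershynin 2013). It also holds if $\xi$ is a Lipschitz function of a standard normal vector (Adamczak 2015). The latter covers nonlinear systems with contractive feedback across units and over time.

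The second assumption contains the rank conditions.

**Assumption 2.** *The eigenvalues of $\Sigma:=\mathbb E(z_t'Mz_t)/n$ and $\Omega:=\sum_{h=-\infty}^\infty\mathrm{cov}(w_t,w_{t+h})$ are at least $1/K$.*

The third specifies the asymptotics. It puts no upper bound on $m$.

**Assumption 3.** *$n\to\infty$ and $n\le Km$.*

The data-generating process may change with $(n,m)$, so all results are uniform for given $K$. A useful example is
$$
\varepsilon_t=\Theta'z_t+u_t,\qquad \Theta_{ii}=0,\qquad\|\Theta\|\le1,\tag{2.1}
$$
where $k=1$ and all $z_t,u_t$ are independent $N(0,I)$. Here $\beta$ is a direct effect and $\Theta$ contains spillovers. Assumptions 1 and 2 hold in (2.1) once $K$ exceeds an absolute constant, which we take it to do.

The dependence that matters for us is described by
$$\Gamma_{ij}:=\tfrac12\,\mathbb E(z_{it}\varepsilon_{jt}+z_{jt}\varepsilon_{it}),\qquad \Gamma_{ii}=0 .$$
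For a set $B$ of $\ell$ consecutive periods, with regressor mean $\bar x_B$, define
$$
Y_B(b):=\mathrm{sym}\Big(\frac1\ell\sum_{t\in B}M(x_t-\bar x_B)(y_t-x_tb)'M\Big).
$$
This formula is applied to each column of $x_t-\bar x_B$. Thus $Y_B(b)$, like $\Gamma$, is an $n\times n$ array with entries in $\mathbb R^k$. Matrix operations and bounds on such arrays are understood coordinate by coordinate. We drop $B$ for the full sample.

The two-way fixed-effect estimator $\hat\beta$ solves $\mathrm{tr}\,Y(b)=0$. Its Hessian is $\hat\Sigma:=\frac1{nm}\sum_t(x_t-\bar x)'M(x_t-\bar x)$.

**Theorem 1.** *Let Assumptions 1–3 hold. Then*
$$
\sqrt{nm}\,(\hat\beta-\beta)=\Sigma^{-1}\Big(U-\sqrt{\tfrac nm}\,\mu-\sqrt{\tfrac mn}\,d\Big)+o_P(1),
$$
*where $U:=m^{-1/2}\sum_tw_t$ satisfies $\Omega^{-1/2}U\overset{L}{\to}N(0,I)$, and*
$$
\mu:=\frac1n\sum_{h=-\infty}^{\infty}\mathbb E(z_t'\varepsilon_{t+h}),\qquad d:=\frac1n\sum_{i,j}\Gamma_{ij}
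$$
*are bounded.*

The term in $\mu$ is the Nickell bias. The term in $d$ is due to the time effects.

No fixed reweighting of the units removes the second term. For symmetric $W$ with $W\iota=\iota$, consider the estimator that solves
$$\langle I-W,Y(b)\rangle=0.\tag{2.2}$$
This class includes the two-way estimator on any subset of the units. In (2.1) its limit as $m\to\infty$ is $\beta+\langle I-W,\Theta\rangle/\mathrm{tr}(I-W)$. Let $\Theta$ be the adjacency matrix of a perfect matching. Since the entries of $I-W$ sum to zero, the bias averaged over all matchings is $-1/(n-1)$ for every $W$. The same is therefore true of every jackknife combination of such estimators.

## 3 Moving block bootstrap

Let $m=pq$. Draw $p$ blocks of $q$ consecutive cross-sections, independently and uniformly from the $m-q+1$ available, and concatenate them. Let $\hat\beta^*$ be the two-way estimator in this sample and $\mathbb P^*$ the bootstrap law. Our benchmark is the infeasible estimator
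$$\beta^\circ:=\hat\beta+\Sigma^{-1}d/n .$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $q\to\infty$ with $q=o(m)$. Then*
$$
\sup_{v}\Big|\mathbb P^*\big(\sqrt{nm}(\hat\beta^*-\hat\beta)\le v\big)-\mathbb P\big(\sqrt{nm}(\beta^\circ-\beta)\le v\big)\Big|=o_P(1).
$$

The bootstrap thus reproduces the variance and the Nickell bias, and none of the second bias. By Theorem 1 it is consistent for the law of $\hat\beta$ if and only if $\sqrt{m/n}\,d\to0$.

We say that an estimator $\tilde\beta$ *removes the bias* if
$$\tilde\beta-\beta^\circ=o_P(\nu).\tag{3.1}$$
Fix a non-zero vector $\Delta$ and let $\hat Q_\alpha$ be the $\alpha$-quantile of $\Delta'(\hat\beta^*-\hat\beta)$. Under (3.1), Theorems 1 and 2 give
$$\mathbb P\big(\Delta'(\tilde\beta-\beta)\le\hat Q_\alpha\big)\to\alpha .$$
So the usual reverse-percentile interval, moved from $\hat\beta$ to $\tilde\beta$, is valid and keeps its length. There is no need to bootstrap $\tilde\beta$ itself.

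## 4 Unknown clusters and locations

### 4.1 Selecting the comparison units

A *graph* $G$ is a symmetric subset of $\{1,\dots,n\}^2$. It lists pairs of units that are not to be compared with each other. Let $n\delta(G)$ be the largest row sum of its adjacency matrix and $L(G)$ the number of distinct rows. Define
$$
\chi(G):=\delta(G)\log(2L(G)),\qquad T(G):=\frac1{n^2}\sum_{(i,j)\notin G}|\Gamma_{ij}|.
$$
The first quantity measures the complexity of $G$, and the second the correlation that $G$ overlooks. The candidates are
$$\mathcal G:=\{G:\ \delta(G)\le1/12,\ L(G)\le\sqrt n,\ \chi(G)\le1\}.$$

For any graph with $\delta(G)\le1/6$, set
$$
(W_G)_{ij}:=\frac{1+\omega_i+\omega_j}{n}\,\mathbf 1\{(i,j)\notin G\},
$$
where $\omega$ is the unique solution to $W_G\iota=\iota$ (see Lemma A.2). Let $\hat\beta_G$ solve (2.2) with $W=W_G$. The empty graph gives $\hat\beta$.

With $\mathrm{pen}(G):=\kappa\nu\sqrt{\chi(G)}$, let $\hat G$ minimize
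$$
S(G):=\max_{G'\in\mathcal G}\big\{|\hat\beta_{G\cup G'}-\hat\beta_G|-\mathrm{pen}(G')\big\}+\mathrm{pen}(G)
$$
over $\mathcal G$, and put $\tilde\beta:=\hat\beta_{\hat G}$. The rule prefers a simple graph whose estimate moves little when further comparisons are dropped.

To describe when it succeeds, consider $R$ partitions of the units, each with cells of at most $\eta n$ members. Take the largest $|\Gamma_{ij}|$ over the pairs that share a cell in none of them. Let $\tau_R(\eta)$ be the minimum of this number over all such choices of partitions.

The following theorem is our central result.

**Theorem 3.** *Let Assumptions 1–3 hold. There are constants $\kappa_0$ and $C$, depending only on $K$ and $k$, such that for $\kappa\ge\kappa_0$,*
$$
|\tilde\beta-\beta^\circ|\le C\min_{G\in\mathcal G}\Big\{T(G)+\kappa\nu\sqrt{\chi(G)}\Big\}+o_P(\nu).
$$
*In particular, for fixed $\kappa\ge\kappa_0$ and any fixed $R$:*

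*(a) $\tilde\beta-\beta=O_P(\nu+\tau_R(\eta))$ for every sufficiently small fixed $\eta>0$;*

*(b) if $\tau_R(\eta)=o(\nu)$ for every fixed $\eta>0$, then $\tilde\beta$ removes the bias.*

The estimator does not depend on $R$, $\eta$ or the partitions. There are two leading applications.

*Clusters.* Suppose that $\Gamma_{ij}=0$ unless $i$ and $j$ share a cluster in one of $R$ unknown classifications, and that the largest cluster has size $o(n)$. Then $\tau_R(\eta)=0$ eventually, so the bias is removed however large $m$ is. For instance, take (2.1) with $m=n$, clusters of size $n/\log n$, and $\Theta_{ij}=(\log n)/n$ within clusters. Then $d\to1$, although every $\Gamma_{ij}$ is far below its sampling error.

*Locations.* Suppose that the units have unknown locations $l_i\in\mathbb R^D$ such that, for $i\ne j$ and some $a\ge1$,
$$
|l_i-l_j|_\infty\ge1,\qquad|\Gamma_{ij}|\le K\,|l_i-l_j|_\infty^{-aD}.\tag{4.1}
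$$
Let $h:=\lfloor(\eta n)^{1/D}/2\rfloor$ and take the $2^D$ grids of half-open cubes of side $2h$ with offsets in $\{0,h\}^D$. Each cube contains at most $(2h)^D\le\eta n$ units. Two units at distance less than $h$ share a cube in some grid, because in each coordinate at most one of the two offsets separates them. Hence $\tau_{2^D}(\eta)\le Kh^{-aD}=O(n^{-a})$. Therefore
$$\tilde\beta-\beta=O_P(\nu+n^{-a}),$$
and the bias is removed if $m=o(n^{2a-1})$. Neither $a$ nor $D$ has to be known. Section 6 shows that observing the locations would improve neither statement.

The constant $\kappa_0$ depends on $K$. The choice $\kappa=\log n$ avoids this dependence, and the proof shows that it removes the bias if $\tau_R((\log n)^{-3})=o(\nu)$.

### 4.2 A polynomial-time estimator

Computing $\tilde\beta$ requires a search over $\mathcal G$. The rate in Theorem 3(a) can also be reached by convex programming.

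We need a preliminary estimator. Let $B_0$ be the first $\lceil m/3\rceil$ periods and put
$$
P_{ij}(b):=Y_{B_0}(b)_{ij}-\tfrac12\big(Y_{B_0}(b)_{ii}+Y_{B_0}(b)_{jj}\big),\qquad \check b\in\arg\min_b\sum_{i,j}|P_{ij}(b)|.
$$
Up to scale, $P_{ij}(b)$ is the difference-in-differences normal equation for units $i$ and $j$.

Fix $R$, and let $c:=2^R$ and $\delta_0:=1/(2c+10)$. Let $\mathcal F$ be the set of symmetric matrices $F$ with entries in $[0,1]$ and row sums at least $(1-\delta_0)n$ that can be written as $F_{ij}=f_i'\tilde f_j$ for vectors with $|f_i|^2,|\tilde f_j|^2\le c$. The last condition is a bound on the factorization norm, a standard semidefinite constraint. Write $\circ$ for the entrywise product.

For each coordinate, start from $Z=Y(\check b)$ and repeat the following steps $\lceil\log_2m\rceil$ times.

1. Minimize $\|E\|/n+\delta_0|g|/\sqrt n$ over $F\in\mathcal F$, matrices $E$ and vectors $g\ge0$, subject to $|F_{ij}Z_{ij}-E_{ij}|\le g_i+g_j$ for all $i,j$.
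2. With $u:=(I-J/2)(F\circ Z)\iota/n$, replace $Z$ by $Z-u\iota'-\iota u'$.

Step 1 is a semidefinite program. Using the final $Z$, set $\check\beta:=\hat\beta+\hat\Sigma^{-1}\iota'Z\iota/n^2$.

**Theorem 4.** *Let Assumptions 1–3 hold. There are constants $\eta>0$ and $C$, depending only on $K$, $k$ and $R$, such that*
$$\mathbb P\big(|\check\beta-\beta^\circ|\le C(\nu+\tau_R(\eta))\big)\to1 .$$

Thus $\check\beta$ has rate $\nu$ under $R$-way clustering, and rate $\nu+n^{-a}$ under (4.1) if $R\ge2^D$. We do not claim (3.1) for $\check\beta$. When $\tau_R(\eta)=O(\nu)$, widening the bootstrap interval by a large enough multiple of $\nu$ gives conservative inference.

## 5 Unknown networks

We now drop all geometric structure. Let $\Lambda:=\sqrt{m\log n}$ and suppose only that
$$
\max_i\sum_j\min\{1,\Lambda|\Gamma_{ij}|\}\le s.\tag{5.1}
$$
This holds if each unit is linked to at most $s$ others. No sparsity is required of the lagged correlations, or of the correlations among errors or among regressors.

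The estimator has two steps, each carried out coordinate by coordinate. The first estimates the large entries of $\Gamma$ by
$$\check\Gamma_{ij}:=P_{ij}(\check b)\,\mathbf 1\{|P_{ij}(\check b)|>\zeta\},\qquad\zeta:=(\log n)/\sqrt m .$$

The second estimates the total of what is left. Take $r:=\lceil(\log n)^4\rceil$ blocks $B_1,\dots,B_r$ of $\ell:=\lfloor m/(4r)\rfloor$ periods, separated from each other and from $B_0$ by $\ell$ periods. Put $X^{(h)}:=Y_{B_h}(\check b)-M\check\Gamma M$ and $\lambda:=c_0\Lambda$. With $\mathrm i$ the imaginary unit, define
$$
\bar d:=\frac1n\sum_{i,j}\bigg(\check\Gamma_{ij}-\frac1\lambda\,\mathrm{Im}\prod_{h=1}^r\Big(1+\frac{\mathrm i\lambda}{r}X^{(h)}_{ij}\Big)\bigg),\qquad \bar\beta:=\hat\beta+\hat\Sigma^{-1}\bar d/n .
$$

For independent blocks, the expectation of the product depends only on the mean $u$ of $X^{(h)}_{ij}$. The subtracted term then has expectation close to $\sin(\lambda u)/\lambda$, whatever the law of the data. This function is nearly linear in the small shift caused by demeaning, and it limits the influence of any one link to order $1/\lambda$.

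**Theorem 5.** *Let Assumptions 1–3 and (5.1) hold with $s\le n/(\log n)^3$. If $c_0\in(0,1]$ is a sufficiently small constant, depending only on $K$ and $k$, then*
$$
\sqrt{nm}\,(\bar\beta-\beta^\circ)=O_P\big(s/\sqrt{n\log n}\big)+o_P(1).
$$

The bias is therefore removed if $s=o(\sqrt{n\log n})$, and $s$ need not be known. Given $\check b$, computing $\bar\beta$ takes $O(n^2m)$ operations.

The theorem also applies under (4.1) with $a>1$. There the $j$th largest entry in a row of $\Gamma$ is $O(j^{-a})$, so (5.1) holds with $s=O(\Lambda^{1/a})$. Hence $\bar\beta$ removes the bias whenever $m=O(n^a)$. This includes the case where $n$ and $m$ grow at the same rate.

## 6 Lower bounds

The rates and conditions above cannot be improved, even with normal data that are independent over time.

**Theorem 6.** *Let Assumption 3 hold. In each case below there are two mixtures of models of the form (2.1) such that $\beta=0$ throughout the first, $\beta=g$ throughout the second, and the two laws of the data are at total-variation distance $o(1)$. Every model involved has non-random effects, and its $\Theta$ has absolute row and column sums at most one.*

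*(a) $g=n^{-a}$, and all models satisfy (4.1) with the same, known, locations.*

*(b) $g=c_1\min\{1/n,\ s/(n\Lambda)\}$, and in all models each row of $\Gamma$ has at most $s$ non-zero entries. Here $(\log n)^2\le s\le n$, and $c_1>0$ depends only on $K$.*

This has two consequences. First, every estimator errs by at least $g/2$ with probability at least $1/2-o(1)$ in some model of the class. The rate $\nu$ is also a lower bound, as it is in the normal regression with $\Theta=0$.

Second, no estimator satisfies (3.1) throughout the class unless $g=o(\nu)$. Indeed, $\mu=0$ in (2.1), so such an estimator would be asymptotically normal around $\beta$ with standard deviation of order $\nu$. If $g/\nu$ stayed away from zero along a subsequence, its probability of falling below $g/2$ would stay above $1/2$ by a fixed margin under the first mixture, and below $1/2$ under the second. This contradicts the theorem.

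Combining these facts with Theorems 1, 3 and 5 gives the following picture under Assumptions 1–3. The rate in the last row is for $s\le n/(\log n)^3$.

| Structure of $\Gamma$ | Minimax rate | The bias can be removed |
|---|---|---|
| Unknown clusters of size $o(n)$ | $\nu$ | always |
| Decay (4.1), locations known or unknown | $\nu+n^{-a}$ | iff $m=o(n^{2a-1})$ |
| Unknown network, $s$ links per unit | $\nu+\min\{1/n,\ s/(n\sqrt{m\log n})\}$ | iff $s=o(\sqrt{n\log n})$ |

## 7 Concluding remarks

With time effects, correlation between one unit's regressors and other units' errors causes a bias that resampling cross-sections does not reveal. We have shown that it can be removed without knowledge of the clusters or locations that generate it, and we have found how dense an arbitrary unknown network may be before this becomes impossible. The block bootstrap then takes care of the variance and of feedback over time.

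Our tail condition is stronger than the moment conditions of Higgins and Jochmans (2025). Assumption 1 also excludes strong factors that remain after the time effects are removed. The results are asymptotic, and we have not studied the choice of $\kappa$ and $c_0$ in finite samples. Finally, we do not know whether (3.1), as opposed to the optimal rate, can be achieved in polynomial time over the whole range of Theorem 3.

## Appendix

Throughout, $C$ denotes constants that depend only on $K$ and $k$, and on $R$ in the proof of Theorem 4. We write "whp" for "with probability tending to one".

Assumption 1(ii) implies $\|\xi'A\xi-\mathbb E(\xi'A\xi)\|_{L^8}\le C\|A\|_F$. In particular, for non-random scalars $v_t$,
$$\Big\|\sum_tv_tw_t\Big\|_{L^8}\le C\Big(\sum_tv_t^2\Big)^{1/2}.\tag{A.1}$$
Assumption 1(i) gives $\mathrm{var}(\ell^{-1/2}\sum_{t=1}^\ell w_t)=\Omega+O(1/\ell)$. By Assumption 1(iii) and induction, the joint law of $j+1$ blocks separated by gaps of $h$ periods is within $jKnh^{-3}$ of the product of their laws.

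Define $\hat\Gamma_B:=\mathrm{sym}(\ell^{-1}\sum_{t\in B}(z_t-\bar z_B)\varepsilon_t')$. For $v\in\mathbb R^k$, let $\hat V_Bv$ and $Vv$ be $\hat\Gamma_B$ and $\Gamma$ with $z_tv$ in place of $\varepsilon_t$. All effects drop out of $Y_B$, and
$$Y_B(b)=M\big(\hat\Gamma_B-\hat V_B(b-\beta)\big)M.\tag{A.2}$$

**Lemma A.1.** *Let $B$ consist of $\ell$ consecutive periods.*

*(a) For symmetric non-random $A$, with probability at least $1-2e^{-u}$,*
$$|\langle A,\hat\Gamma_B-\mathbb E\hat\Gamma_B\rangle|\le K\big(\|A\|_F\sqrt{u/\ell}+\|A\|u/\ell\big).$$
*Also, $\mathrm{var}\langle A,\hat\Gamma_B\rangle\le C\|A\|_F^2/\ell$.*

*(b) $\|\Gamma\|\le K$ and $\|\mathbb E\hat\Gamma_B-\Gamma\|\le C/\ell$.*

*(c) If $\ell\ge m/3$, then whp $\|\hat\Gamma_B-\Gamma\|\le C\sqrt{n/m}$ and $\max_{ij}|(\hat\Gamma_B-\Gamma)_{ij}|\le C\sqrt{(\log n)/m}$.*

*The same statements hold for $\hat V_B$ and $V$.*

*Proof.* The variable $\langle A,\hat\Gamma_B\rangle$ is a quadratic form in $\xi$ whose only non-zero block is $\ell^{-1}(I_\ell-\iota\iota'/\ell)\otimes A$. Its Frobenius norm is at most $\|A\|_F/\sqrt\ell$ and its spectral norm at most $\|A\|/\ell$. This gives (a).

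Part (b) follows from Assumption 1(i), because $\mathbb E\hat\Gamma_B-\Gamma=-\mathrm{sym}\,\mathbb E(\bar z_B\bar\varepsilon_B')$.

For the first bound in (c), apply (a) with $u=3n$ and $A=vv'$, where $v$ ranges over a $1/4$-net of the unit sphere with at most $9^n$ points. Then use (b) and $n\le Km$. For the second bound, apply (a) to each entry with $u=3\log n$. ∎

### Proof of Theorem 1

By (A.2), $\hat\beta-\beta=\hat\Sigma^{-1}N$, where $N:=\langle M,\hat\Gamma\rangle/n$ and $\hat\Sigma=\langle M,\hat V\rangle/n$. Lemma A.1 and $1/m\le\sqrt K\nu$ give $\hat\Sigma-\Sigma=O_P(\nu)$. Next,
$$N=\nu U-\bar z'\bar\varepsilon/n-\langle J,\hat\Gamma\rangle/n .$$

Let $c_h:=\mathbb E(z_t'\varepsilon_{t+h})/n$, so that $|c_h|\le C(1+|h|)^{-3}$ and $\mu$ is bounded. The quadratic form $\bar z'\bar\varepsilon/n$ has mean $m^{-1}\sum_{|h|<m}(1-|h|/m)c_h=\mu/m+O(m^{-2})$. Its matrix has Frobenius norm $1/(\sqrt n\,m)=o(\nu)$.

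By Lemma A.1, $\langle J,\hat\Gamma\rangle=d+O_P(m^{-1/2})$, and $d=\langle J,\Gamma\rangle$ is bounded. Hence
$$N=\nu U-\mu/m-d/n+o_P(\nu).\tag{A.3}$$
As $N=o_P(1)$, replacing $\hat\Sigma$ by $\Sigma$ costs $o_P(\nu)$. This proves the expansion.

For the limit law, keep blocks of length $\lceil m^{3/4}\rceil$ separated by gaps of length $\lceil m^{1/2}\rceil$. By (A.1), the $O(m^{3/4})$ discarded periods contribute $o_P(1)$ to $U$. The retained blocks may be treated as independent, at a total-variation cost of $O(m^{1/4}nm^{-3/2})=o(1)$. Their normalized sums have variance $\Omega+o(1)$ and bounded fourth moments, so Lyapunov's theorem applies. ∎

### Proof of Theorem 2

Orders in probability here refer to the joint law of the data and the bootstrap draws. By Markov's inequality, a term that is $o_P(1)$ in this sense is also negligible under $\mathbb P^*$, in probability. We may assume $q\le m/2$.

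Let $\pi_t$ be the number of times period $t$ is drawn, with $\pi_t=0$ outside $\{1,\dots,m\}$, and put $\rho_h:=m^{-1}\sum_t\pi_t\pi_{t+h}$. We first show that, for each fixed $h$,
$$\rho_h=2+o_P(1).\tag{A.4}$$
Let $O_{jj'}$ count the periods $t$ in the $j$th drawn block for which $t+h$ lies in the $j'$th. Then
$$m\rho_h=p(q-|h|)+\sum_{j\ne j'}O_{jj'} .$$
A period belongs to a given block with probability at most $q/(m-q+1)$, with equality for all but $2q$ periods. So $\mathbb E O_{jj'}=(q^2/m)(1+o(1))$ for $j\neq j'$, and $\mathbb E\rho_h\to2$. Moreover $0\le O_{jj'}\le q$, and its mean given either block is at most $2q^2/m$. The variance of the sum is therefore $O(p^3q^4/m^2+p^2q^3/m)=O(mq)=o(m^2)$. This proves (A.4). In particular, $|\pi|^2=O_P(m)$.

Let $N^*$ and $\hat\Sigma^*$ be the bootstrap versions of $N$ and $\hat\Sigma$. Then
$$
N^*-N=\frac1{nm}\sum_t(\pi_t-1)z_t'M\varepsilon_t-\frac1n\big(\bar z^{*\prime}M\bar\varepsilon^*-\bar z'M\bar\varepsilon\big).
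$$
Given $\pi$, both terms are quadratic forms in $\xi$. The first has mean zero, because $\sum_t(\pi_t-1)=0$, and Frobenius norm $O_P(\nu)$. The second has mean $O_P(1/m)$ and Frobenius norm $O_P(1/(\sqrt n\,m))$. These bounds also hold with a column of $z_t$ in place of $\varepsilon_t$, so $\hat\Sigma^*-\hat\Sigma=O_P(\nu)$.

With $J$ in place of $M$, the two terms are $O_P(\nu/\sqrt n)$ and $O_P(1/(nm))$. We may therefore replace $M$ by $I$. By (A.4), $0\le\rho_h\le\rho_0$ and the bound on $c_h$,
$$m\,\mathbb E(\bar z^{*\prime}\bar\varepsilon^*/n\mid\pi)=\sum_hc_h\rho_h=2\mu+o_P(1).$$
Thus $N^*-N=\nu U^*-\mu/m+o_P(\nu)$, where $U^*:=m^{-1/2}\sum_t(\pi_t-1)w_t$. Since
$$\hat\beta^*-\hat\beta=(\hat\Sigma^*)^{-1}\big(N^*-N-(\hat\Sigma^*-\hat\Sigma)(\hat\beta-\beta)\big)$$
and $\hat\beta-\beta=o_P(1)$, we obtain
$$\sqrt{nm}\,(\hat\beta^*-\hat\beta)=\Sigma^{-1}\big(U^*-\sqrt{n/m}\,\mu\big)+o_P(1).$$

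It remains to find the conditional law of $U^*$. Let $S_t:=q^{-1/2}\sum_{j=1}^qw_{t+j}$ for $0\le t\le m-q$, with average $\bar S$. Let $\varpi_1,\dots,\varpi_p$ be the values of $t$ for the drawn blocks. Then
$$U^*=\frac1{\sqrt p}\sum_{j=1}^p(S_{\varpi_j}-\bar S)+\frac1{\sqrt m}\sum_t(\mathbb E\pi_t-1)w_t .$$
The last term is $o_P(1)$ by (A.1), because $\sum_t(\mathbb E\pi_t-1)^2\le Cq$. Likewise $\sqrt p\,\bar S=m^{-1/2}\sum_t\mathbb E(\pi_t)w_t=O_P(1)$, so $\bar S=o_P(1)$.

The $S_t$ have bounded eighth moments and variance $\Omega+O(1/q)$. Davydov's inequality bounds a covariance by a constant times the two $L^4$ norms and the square root of the mixing coefficient. For $|t-t'|\ge q+\sqrt m$, the entries of $S_tS_t'$ and $S_{t'}S_{t'}'$ thus have covariance $O(m^{-1/4})$. Hence the average of $S_tS_t'$ is $\Omega+o_P(1)$, while the average of $|S_t|^4$ is $O_P(1)$.

By Lyapunov's theorem, $\Omega^{-1/2}U^*$ is asymptotically standard normal under $\mathbb P^*$, in probability. Comparing with Theorem 1 and applying Pólya's theorem, along subsequences on which $\Sigma$, $\Omega$ and $\sqrt{n/m}\,\mu$ converge, completes the proof. ∎

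### Proof of Theorem 3

We start with the weights.

**Lemma A.2.** *If $\delta(G)\le1/6$, then $W_G$ is uniquely defined and its entries lie in $[0,2/n]$. For $G,G'\in\mathcal G$,*
$$\|W_{G\cup G'}-W_G\|_F^2\le16\,\delta(G'),\qquad\|W_{G\cup G'}-W_G\|\le14\,\delta(G').$$

*Proof.* Let $\Phi_G(\omega)_i:=n^{-1}\sum_{j:(i,j)\in G}(1+\omega_i+\omega_j)$. The condition $W_G\iota=\iota$ reads $(I+J)\omega=\Phi_G(\omega)$, that is,
$$\omega=(I-J/2)\Phi_G(\omega).$$
In the maximum norm, $I-J/2$ has norm at most $3/2$ and $\Phi_G$ is $2\delta(G)$-Lipschitz. So the right-hand side is a contraction with modulus at most $1/2$. Its fixed point satisfies $|\omega|_\infty\le3\delta(G)\le1/2$, which gives the first claim.

Let $F:=G\cup G'$ and $\delta':=\delta(G')$. We have $\Phi_F=\Phi_G+\Phi_{F\setminus G}$ and $|\Phi_{F\setminus G}(\omega^F)|_\infty\le2\delta'$. Subtracting the two fixed-point equations gives $|\omega^F-\omega^G|_\infty\le6\delta'$. In absolute value, each row of $W_F-W_G$ therefore has at most $n\delta'$ entries bounded by $2/n$, and the rest are bounded by $12\delta'/n$. The Frobenius bound follows from $\delta'\le1/12$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. ∎

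We next bound the noise uniformly over graphs. A symmetric binary matrix with $L$ distinct rows is determined by the type of each row and an $L\times L$ binary matrix. For $L\le\sqrt n$ there are thus at most $L^n2^{L^2}\le(2L)^n$ of them. So there are at most $L(2L)^{2n}$ pairs in $\mathcal G$ with $L(G)\le L(G')=L$.

For each such pair, apply Lemma A.1(a) to $A:=W_{G\cup G'}-W_G$ with $u=4n\log(2L)$. The total failure probability is at most $C\sum_{L\ge1}L(2L)^{-2n}=o(1)$. Lemma A.1(b) gives $|\langle A,\mathbb E\hat\Gamma-\Gamma\rangle|\le C\|A\|_F\sqrt n/m$. Hence whp, for all these pairs,
$$
\frac1n|\langle A,\hat\Gamma-\Gamma\rangle|\le C\Big(\nu\sqrt{\chi(G')}+\frac{\chi(G')}m+\frac{\sqrt{\delta(G')}}{\sqrt n\,m}\Big)\le C\nu\sqrt{\chi(G')}.
$$
The pairs $(\emptyset,G)$ are among them, and $W_\emptyset=J$. Ordering any two graphs by $L$ and adding two such bounds gives, whp and for all $G,G'\in\mathcal G$,
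$$
\frac1n|\langle W_{G\cup G'}-J,\hat\Gamma-\Gamma\rangle|\le C\nu\Big(\sqrt{\chi(G)}+\sqrt{\chi(G')}\Big).\tag{A.5}
$$

Now let $F=G\cup G'$. Since $I-W_F=M(I-W_F)M$, (A.2) gives $\hat\beta_F-\beta=\hat\Sigma_F^{-1}N_F$, where
$$
\hat\Sigma_F=\hat\Sigma-\frac1n\langle W_F-J,\hat V\rangle,\qquad N_F=\Big(N+\frac dn\Big)-\frac1n\langle W_F,\Gamma\rangle-\frac1n\langle W_F-J,\hat\Gamma-\Gamma\rangle .
$$
We have $\|W_F-J\|_F\le1$ and, whp, $\|\hat V\|_F\le C\sqrt n$. So $\hat\Sigma_F=\Sigma+o_P(1)$ uniformly in $F$. Also $|\langle W_F,\Gamma\rangle|/n\le2T(F)\le2T(G)$. By (A.3), $N+d/n=O_P(\nu)$ and $\beta^\circ-\beta=\Sigma^{-1}(N+d/n)+o_P(\nu)$.

Together with (A.5), these facts show that for $\kappa\ge\kappa_0$, whp and for all $G,G'\in\mathcal G$,
$$
|\hat\beta_{G\cup G'}-\beta^\circ|\le CT(G)+\mathrm{pen}(G)+\mathrm{pen}(G')+\epsilon,\tag{A.6}
$$
where $\epsilon=o_P(\nu)$ does not depend on the graphs. Using (A.6) once with $G'$ and once with $\emptyset$ gives
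$$S(G)\le2CT(G)+3\,\mathrm{pen}(G)+2\epsilon .$$
By the definition of $S$,
$$
|\hat\beta_{\hat G}-\hat\beta_G|\le|\hat\beta_{\hat G\cup G}-\hat\beta_{\hat G}|+|\hat\beta_{G\cup\hat G}-\hat\beta_G|\le S(\hat G)+S(G)\le2S(G),
$$
because the penalties cancel. Adding (A.6) with $G'=\emptyset$ proves the main inequality.

For (a) and (b), take partitions that attain $\tau_R(\eta)$. In each, merge cells greedily into groups of at most $2\eta n$ units, all but one of which have at least $\eta n$ units. Let $G$ consist of the pairs that share a group in some partition. Then
$$\delta(G)\le2R\eta,\qquad L(G)\le(1+1/\eta)^R,\qquad T(G)\le\tau_R(\eta).$$
Thus $\chi(G)=O(\eta\log(1/\eta))$, and $G\in\mathcal G$ for small $\eta$ and large $n$. This gives (a). Letting $n\to\infty$ and then $\eta\to0$ gives (b). ∎

### Proof of Theorem 4

We first deal with the preliminary estimator.

**Lemma A.3.** *There is $\eta_0>0$, depending only on $K$ and $k$, with the following property. If $|\Gamma_{ij}|\le\tau$ for all but $\eta_0n^2$ pairs, then whp*
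$$|\check b-\beta|+\max_{ij}|P_{ij}(\check b)-\Gamma_{ij}|\le C\big(\tau+\sqrt{(\log n)/m}\big).$$

*Proof.* For symmetric $A$,
$$
MAM=A+e\iota'+\iota e',\qquad e=-A\iota/n+\iota\,(\iota'A\iota)/(2n^2).\tag{A.7}
$$
The map $A\mapsto(A_{ij}-(A_{ii}+A_{jj})/2)_{ij}$ annihilates $e\iota'+\iota e'$ and leaves $\Gamma$ unchanged. So (A.2) and Lemma A.1(c) give, whp,
$$\max_{ij}|P_{ij}(\beta)-\Gamma_{ij}|\le C\sqrt{(\log n)/m},\qquad P_{ij}(\beta+v)=P_{ij}(\beta)+H_{ij}v,$$
where $H_{ij}$ is half the sample variance matrix of $z_{it}-z_{jt}$ on $B_0$. Whp $\max_{ij}\|H_{ij}\|\le C$. The average of the $H_{ij}$ is $\langle M,\hat V_{B_0}\rangle/n=\Sigma+o_P(1)$.

Let $v:=\check b-\beta$. For every pair,
$$|P_{ij}(\check b)|-|P_{ij}(\beta)|\ge|H_{ij}v|-2\min\{|P_{ij}(\beta)|,|H_{ij}v|\}.$$
Averaging over pairs and using the optimality of $\check b$ gives
$$0\ge|v|/(2K)-C\eta_0|v|-C\big(\tau+\sqrt{(\log n)/m}\big).$$
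For small $\eta_0$, both bounds follow. ∎

Turning to the theorem, take $\eta:=\min\{\delta_0,\eta_0\}/R$ and $\tau:=\tau_R(\eta)$. Let $F^\circ$ be the indicator matrix of the pairs that share no cell in partitions attaining $\tau$.

For one partition, the indicator of not sharing a cell is the inner product of $(1,\mathbf e_i)$ and $(1,-\mathbf e_j)$, where $\mathbf e_i$ is the unit vector that marks the cell of $i$. Taking tensor products shows that $F^\circ\in\mathcal F$.

Write $|v|_n:=|v|/\sqrt n$. We use three elementary bounds.

* For $F\in\mathcal F$, $\|F\circ A\|\le c\|A\|$. This follows from the factorization of $F$ and the Cauchy–Schwarz inequality.
* For any $A$, $|A\iota/n|_n\le\|A\|/n$.
* Suppose $A$ is symmetric and non-negative with row sums at most $\delta n$, and $|Q_{ij}|\le g_i+g_j$. Then $|(A\circ Q)\iota/n|_n\le2\delta|g|_n$, because $\|A\|\le\delta n$.

By (A.2) and (A.7), every iterate has the form
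$$Z=\Gamma+\Xi+e\iota'+\iota e',\qquad\Xi:=\hat\Gamma-\Gamma-\hat V(\check b-\beta),$$
and Step 2 replaces $e$ by $e-u$. Put $\sigma:=\tau+\|\Xi\|/n$. By Lemmas A.1 and A.3, whp $\sigma\le C(\nu+\tau)$ and the initial $e$ has $|e|_n\le C/n$.

Let $E^\circ:=F^\circ\circ(\Gamma+\Xi)$, so that $\|E^\circ\|/n\le c\sigma$. The triple $(F^\circ,E^\circ,(|e_i|)_i)$ is feasible in Step 1. The solution $(F,E,g)$ therefore satisfies
$$\|E\|/n+\delta_0|g|_n\le c\sigma+\delta_0|e|_n .$$
Decompose
$$
F\circ Z=(\iota\iota'-F^\circ)\circ(F\circ Z)+F\circ E^\circ+(F\circ F^\circ)\circ(e\iota'+\iota e'),
$$
multiply by $\iota/n$, and measure the three terms in $|\cdot|_n$.

The first is at most $(1+c)\|E\|/n+2\delta_0|g|_n\le(1+c)(c\sigma+\delta_0|e|_n)$. The second is at most $c^2\sigma$. The third is within $4\delta_0|e|_n$ of $(I+J)e$, because $\iota\iota'-F\circ F^\circ$ is non-negative with row sums at most $2\delta_0n$.

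Since $I-J/2=(I+J)^{-1}$ has spectral norm at most one,
$$|e-u|_n\le(c+5)\delta_0|e|_n+(2c^2+c)\sigma=\tfrac12|e|_n+(2c^2+c)\sigma .$$
After $\lceil\log_2m\rceil$ steps, $|e|_n\le C/(nm)+C\sigma$. Hence
$$|\iota'Z\iota/n^2-d/n|\le2|e|_n+\|\Xi\|/n\le C(\nu+\tau).$$
As $(\hat\Sigma^{-1}-\Sigma^{-1})d/n=o_P(\nu)$, the theorem follows. The bound is unaffected if each program is solved only to within $1/(nm)$ of its minimum. ∎

### Proof of Theorem 5

By (A.2), $\bar d$ depends on the data only through $\xi_t$ for $t\in B_0\cup\dots\cup B_r$. Since $rKn\ell^{-3}\to0$, we may treat these blocks as independent.

By (5.1), at most $s$ entries in a row of $\Gamma$ exceed $1/\Lambda$. Lemma A.3 with $\tau=1/\Lambda$ shows that whp
$$|\check b-\beta|\le C\sqrt{(\log n)/m},\qquad\max_{ij}|P_{ij}(\check b)-\Gamma_{ij}|\le\zeta/2 .$$
We condition on a realization of block $B_0$ in this event and work with one coordinate. The $X^{(h)}$ are then independent and identically distributed.

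Let $Q:=\Gamma-\check\Gamma$. An entry that is kept has $|Q_{ij}|\le\zeta/2\le|\Gamma_{ij}|$. An entry that is set to zero has $|Q_{ij}|=|\Gamma_{ij}|\le3\zeta/2$. Hence
$$|Q_{ij}|\le\min\{|\Gamma_{ij}|,2\zeta\}\le2\zeta\min\{1,\Lambda|\Gamma_{ij}|\}.$$
The absolute row sums of $Q$ are thus at most $2\zeta s$, and the entries of $MQM-Q$ are at most $6\zeta s/n$ in absolute value.

By (A.2) and Lemma A.1(b), $u:=\mathbb EX^{(h)}=MQM+\Xi$, where $\|\Xi\|\le C(1/\ell+|\check b-\beta|)\le\zeta$ for large $n$. Put $e:=u-Q$. All entries of $u$ and $e$ are at most $9\zeta$ in absolute value, and
$$\frac1{n^2}\sum_{ij}e_{ij}^2\le C\zeta^2\Big(\frac{s^2}{n^2}+\frac1n\Big).$$
Moreover $\iota'u\iota=0$, so $\sum_{ij}e_{ij}=-\sum_{ij}Q_{ij}$.

We first bound the bias of $\bar d$. Let $\phi(v):=\lambda^{-1}\mathrm{Im}(1+\mathrm i\lambda v/r)^r$. By independence and the last identity,
$$\frac{\mathbb E\bar d-d}{n}=-\frac1{n^2}\sum_{ij}\big(\phi(u_{ij})-e_{ij}\big).$$
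Since $\lambda^2\zeta^2\le(\log n)^3=o(r)$, we have $|1+\mathrm i\lambda v/r|^r\le2$ for $|v|\le9\zeta$ and large $n$. On this range $|\phi|\le2/\lambda$, $|\phi'|\le2$ and $|\phi''|\le2\lambda$. Also $\phi(0)=0$ and $\phi'(0)=1$. Therefore
$$|\phi(u_{ij})-e_{ij}|\le|\phi(u_{ij})-\phi(e_{ij})|+|\phi(e_{ij})-e_{ij}|\le\min\{2|\Gamma_{ij}|,4/\lambda\}+\lambda e_{ij}^2 .$$
Averaging, and using (5.1) and $s\le n/(\log n)^3$,
$$
\frac{|\mathbb E\bar d-d|}{n}\le\frac{4s}{n\lambda}+\frac{C(\log n)^3}{\lambda}\Big(\frac{s^2}{n^2}+\frac1n\Big)\le\frac{Cs}{n\lambda}+o(\nu).
$$

We next bound the variance. Index the $n^2$ pairs by $J_1,J_2$, and let $\Psi$ be the covariance matrix of $(\lambda/r)\,\mathrm{vec}\,X^{(h)}$. By Lemma A.1(a), $\|\Psi\|\le C\lambda^2/(r^2\ell)$. Hence $r\|\Psi\|\le Cc_0^2\log n\le\frac12\log n$ for small $c_0$.

Let $\Pi_{J_1}$ be the product in the definition of $\bar d$ for the pair $J_1$, and put $\vartheta_{J_1}:=1+\mathrm i\lambda u_{J_1}/r$. Independence gives
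$$\mathbb E\Pi_{J_1}=\vartheta_{J_1}^r,\qquad\mathbb E\big(\Pi_{J_1}\overline{\Pi_{J_2}}\big)=\big(\vartheta_{J_1}\overline{\vartheta_{J_2}}+\Psi_{J_1J_2}\big)^r.$$
The $j$th entrywise power of $\Psi$ is a principal submatrix of its $j$th Kronecker power, so its norm is at most $\|\Psi\|^j$. Thus
$$
\mathbb E\Big|\sum_{J_1}(\Pi_{J_1}-\mathbb E\Pi_{J_1})\Big|^2=\sum_{j=1}^r\binom rj\sum_{J_1,J_2}\vartheta_{J_1}^{\,r-j}\,\Psi_{J_1J_2}^{\,j}\,\overline{\vartheta_{J_2}}^{\,r-j}\le4n^2(1+\|\Psi\|)^r\le4n^{5/2}.
$$
The standard deviation of $\bar d/n$ is therefore at most $2n^{-3/4}/\lambda=o(\nu)$.

It follows that $(\bar d-d)/n=O_P(s/(n\Lambda))+o_P(\nu)$. Since $s/(n\Lambda)=\nu s/\sqrt{n\log n}$ and $\hat\Sigma-\Sigma=O_P(\nu)$, the theorem follows. ∎

### Proof of Theorem 6

Set the unit effects to zero. As part of each mixture, draw $\gamma_t^x$ and $\gamma_t+\beta\gamma_t^x$ as independent $N(0,A)$ variables. As $A\to\infty$ for given $(n,m)$, the cross-sectional means of $x_t$ and $y_t$ become, in total variation, independent $N(0,A)$ variables that are independent of $\{(Mx_t,My_t)\}_t$. Choosing $A$ large, it suffices to compare the laws of the demeaned data.

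Because $M\iota=0$, the demeaned data are a function of
$$
\{(z_t,\ \Pi'z_t+u_t)\}_{t\le m},\qquad\Pi:=\Theta-\beta(\iota\iota'-I).\tag{A.8}
$$

*Part (a).* Place the units at distinct points of $\{1,\dots,\lceil n^{1/D}\rceil\}^D$, so that all distances are at most $n^{1/D}$. Both $(\beta,\Theta)=(0,0)$ and $(\beta,\Theta)=(g,\,g(\iota\iota'-I))$ satisfy (4.1) and have row and column sums at most one. Both give $\Pi=0$.

*Part (b).* Replacing $s$ by $\min\{s,\Lambda\}$, we may assume that $s\le\Lambda$ and $g=c_1s/(n\Lambda)$.

Let $Z$ be the $m\times n$ matrix with rows $z_t'$, and put $\sigma^{-1}:=2(\sqrt m+\sqrt n)$. The standard bound $\mathbb P(\|Z\|>\sqrt m+\sqrt n+v)\le e^{-v^2/2}$ shows that whp $\sigma^2ZZ'\preceq I$. On that event, (A.8) can be simulated from $Z$ and $X:=\Pi+\sigma E$, where $E$ has independent standard normal entries. One adds independent $N(0,I-\sigma^2ZZ')$ vectors to the columns of $ZX$. It therefore suffices to make the two laws of $X$ close.

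Let $\varrho:=\sqrt{12\log n}/\sigma$, so that $\Lambda\le\varrho\le C\Lambda$. Fix a real even Schwartz function $\psi$ whose Fourier transform $\hat\psi$ equals one on $[-1,1]$. Put $\psi_\varrho(v):=\varrho\psi(\varrho v)$ and
$$f(v):=\psi_\varrho(v)-\psi_\varrho(v+g).$$
Then $\int f=0$. For small $c_1$ we have $g\varrho\le1$, and the mean value theorem gives
$$\int|\varrho v|^j|f(v)|\,dv\le Cg\varrho,\qquad j=0,\dots,4.\tag{A.9}$$

Let $f_\pm$ be the positive and negative parts of $f$, with common integral $\eta$, and let $\delta_v$ be the point mass at $v$. Draw the off-diagonal entries of $\Pi$ independently from
$$\frac{\delta_0+f_-}{1+\eta}\quad\text{if }\beta=0,\qquad\qquad\frac{\delta_{-g}+f_+}{1+\eta}\quad\text{if }\beta=g.$$
The difference between these two laws is $(\delta_0-\delta_{-g})*(\delta_0-\psi_\varrho)/(1+\eta)$. After convolution with $N(0,\sigma^2)$ and rescaling, its $L^1$ norm is at most $2\|H\|_{L^1}$, where
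$$\hat H(v)=\big(1-\hat\psi(v/(\sigma\varrho))\big)e^{-v^2/2}.$$
This transform vanishes for $|v|\le\sigma\varrho$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|H\|_{L^1}\le C\big(\|\hat H\|_{L^2}+\|\hat H'\|_{L^2}\big)\le Ce^{-\sigma^2\varrho^2/4}=Cn^{-3}.$$
The diagonal of $\Pi$ is zero under both mixtures. Summing over the other entries, the two laws of $X$ are at distance $O(1/n)$.

It remains to check the restrictions on $\Theta$, whose off-diagonal entries are $\Pi_{ij}+\beta$. Under either mixture, (A.9) gives $\mathbb P(\Theta_{ij}\ne0)\le Cg\varrho$ and $\mathbb E|\varrho\Theta_{ij}|^j\le Cg\varrho$ for $j=1,\dots,4$. Also $ng\varrho\le Cc_1s$ and $ng\le c_1$. Take $c_1$ small.

The number of non-zero entries in row $i$ and column $i$ together is then binomial with mean at most $s/2$. By Chernoff's bound it exceeds $s$ with probability at most $e^{-s/6}=o(1/n)$.

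Each absolute row or column sum has mean at most $Cng\le1/2$. Its fourth central moment is at most $Cs^2/\varrho^4\le C/\Lambda^2=o(1/n)$. So it exceeds one with probability $o(1/n)$.

All restrictions therefore hold whp. Conditioning on them changes each mixture by $o(1)$ in total variation, which completes the proof. ∎
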